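# On the existence of equilibrium controls with higher-order moments beyond the concavity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open-loop Nash equilibrium controls for a scalar linear system with deterministic coefficients, where the objective is a linear combination of the mean and the central moments of the terminal state. Wang et al. (SIAM J. Control Optim. 63: 1560–1589, 2025) found a deterministic equilibrium under a concavity condition, which can fail beyond a finite horizon. We determine how far this existence result extends. Suppose that only even-order moments occur, and that the variance and the highest moment have nonzero weights. Then an equilibrium exists in every such system and on every horizon if and only if these two moments are penalized, whatever the intermediate weights are. Beyond an explicit critical horizon, the equilibria are necessarily random. The extension is sensitive to skewness. If the highest order is even and the critical horizon is exceeded, every sufficiently large weight on the third moment destroys all open-loop equilibria. For the cosine penalty, we show that the horizon restriction imposed by Wang et al. is necessary for any open-loop equilibrium to exist.

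**Keywords:** stochastic control, higher-order moment, time-inconsistency, open-loop Nash equilibrium control, non-existence, BMO martingale

**AMS2010 classification:** Primary: 93E20, 91G80; Secondary: 60G44, 60H30

## 1 Introduction

An objective that is nonlinear in conditional expectations usually violates Bellman's principle. Since Strotz (1955), such problems have been treated as games among the successive selves of the decision maker. Björk, Khapko and Murgoci (2017) developed the closed-loop theory in continuous time, and Hu, Jin and Zhou (2012, 2017) the open-loop theory. Existence is commonly proved by verifying a candidate of a prescribed form. When the candidate blows up, this method does not tell us whether the game has a solution.

Wang, Liu, Bensoussan, Yiu and Wei (2025), hereafter Wang et al. (2025), considered linear dynamics and, among others, the objective

$$J_t(u)=\kappa\,\mathbb E_t[X_T]+\sum_{j=2}^n(-1)^{j+1}\frac{\kappa_j}{j!}\,\mathbb E_t\big[(X_T-\mathbb E_t[X_T])^j\big].\tag{1.1}$$

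Their equilibrium is deterministic and does not depend on the odd-order weights. It requires a concavity condition: the polynomial

$$\phi(y)=\sum_{0\le j\le n/2-1}\kappa_{2j+2}\frac{y^j}{(2j)!!}\tag{1.2}$$

must be positive along the conditional variance of $X_T$. Their Example 5.6 assumes that all $\kappa_{2j}\ge0$. If $\phi$ changes sign, deterministic equilibria disappear once the effective horizon $\kappa^2\theta_0$ exceeds a finite number $L^*$. Both quantities are defined in Section 2.

Wang, Liu and Wei (2025) subsequently gave a necessary and sufficient equilibrium condition, further deterministic solutions, and a mean-variance-skewness solution with random coefficients. Liang, Wang and Xia (2024) studied the integral equation for deterministic equilibria under general preferences. Horizon conditions also appear in Liang, Xia and Yuan (2023) for betweenness preferences, and in Cheng, Liang, Wang and Xia (2025) for random risk aversion. The last paper proves necessity within the class of deterministic strategies. To our knowledge, it has not been determined what happens to (1.1) beyond $L^*$ when all adapted controls are allowed.

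This paper makes three contributions.

*Firstly*, suppose that the odd-order weights vanish and $\kappa_2\kappa_n\ne0$. We prove that an open-loop equilibrium exists on every effective horizon if and only if $\kappa_2>0$ and $\kappa_n>0$ (Theorems 4.5 and 5.2). The equilibrium crosses the intervals on which $\phi<0$ by making the total variance random. It uses only the Brownian motion that drives the state.

*Secondly*, suppose that $n\ge4$ is even, $\kappa_n\neq0$ and $\kappa^2\theta_0>L^*$. We prove that no open-loop equilibrium exists when $|\kappa_3|$ is large (Theorem 5.4). Hence $L^*$ is the exact limit of any existence theorem that holds regardless of the odd-order weights.

*Finally*, for the cosine penalty, we prove that an open-loop equilibrium exists if and only if $\kappa^2\theta_0<1$ (Theorem 6.1). Wang et al. (2025) had introduced this inequality as a technical assumption.

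Several of our tools are borrowed. Fixed points in a small BMO ball go back to Tevzadze (2008), and the exponential transform for quadratic equations to Kobylanski (2000). We also use the variation-diminishing property of the exponential kernel (Karlin, 1968). That randomization can be needed for equilibrium is known in time-inconsistent stopping (Christensen and Lindensjö, 2020).

Section 2 formulates the problem, and Section 3 collects BMO estimates. Section 4 constructs the equilibria, and Section 5 gives the obstructions. Section 6 treats cosine penalties, and Section 7 concludes.

## 2 Model and problem formulation

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$. Conditional expectations $\mathbb E_t$ are taken with regular conditional laws. The state satisfies

$$dX_t=(A_tX_t+B_tu_t+C_t)\,dt+(D_tu_t+F_t)\,dW_t,\qquad X_0=x_0,$$

where the coefficients are deterministic and continuous on $[0,T]$, and $D$ has no zero. Fix $\kappa\ge0$ and put

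$$\vartheta_t=\kappa B_t/D_t,\qquad \theta_t=\int_t^T|B_s/D_s|^2\,ds .$$

We call $\kappa^2\theta_0=\int_0^T\vartheta_t^2\,dt$ the *effective horizon*. The objective is

$$J_t(u)=\kappa\,\mathbb E_t[X_T]-\mathbb E_t\big[S(X_T-\mathbb E_t[X_T])\big].$$

Except in Section 6, we take $S(x)=\sum_{j=2}^n(-1)^j\kappa_jx^j/j!$ with $\kappa_n\neq0$, which gives (1.1). In Section 6,

$$S(x)=\int_{(0,\infty)}(1-\cos kx)\,\mu(dk),\tag{2.1}$$

where $\mu$ is a finite measure with a finite third moment.

**Definition 2.1** (Wang et al., 2025). A progressively measurable control $u$ is *admissible* if $\mathbb E\int_0^Tu_t^2\,dt<\infty$ and, in the polynomial case, $\mathbb E|X_T|^{2n-2+\epsilon}<\infty$ for some $\epsilon>0$. It is an *open-loop Nash equilibrium control* (ONEC) if, for a.e. $t$,

$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\big(J_t(u)-J_t(u+\zeta1_{[t,t+\varepsilon)})\big)\ge0\quad\text{a.s.}$$

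for every $\mathcal F_t$-measurable $\zeta$ that keeps the control admissible.

We describe a control by its terminal deviation $\xi=X_T-\mathbb E[X_T]$. With $\hat u_t=e^{\int_t^TA_s ds}(D_tu_t+F_t)$, we have

$$X_T=\text{const}+\int_0^T\hat u_t\,\big(dW_t+(B_t/D_t)\,dt\big).\tag{2.2}$$

Linear backward equations with bounded coefficients are uniquely solvable, so each centered $\xi\in L^2(\mathcal F_T)$ comes from exactly one square-integrable control. Write

$$M_t=\mathbb E_t[\xi]=\int_0^tZ_s\,dW_s .$$

If either $\hat u$ or $Z$ is deterministic on $[t,T]$, then $\hat u=Z$ there.

Suppose that $f(x-m)=\langle\alpha(x),\beta(m)\rangle$ in a separable real Hilbert space, and let $d\,\mathbb E_t[\alpha(\xi)]=g_t\,dW_t$. Define

$$[f]_t=\mathbb E_t[f(\xi-M_t)],\qquad \Gamma_t[f]=\langle g_t,\beta(M_t)\rangle .$$

Thus $\Gamma_t[f]$ is the volatility of the martingale $\mathbb E_t[f(\xi-m)]$, evaluated at $m=M_t$. For a polynomial $f$, the vector $\alpha(x)$ lists the powers of $x$. For $f=S'$ with $S$ as in (2.1), we take $\alpha(x)=e^{ikx}$ and $\beta(m)=ie^{ikm}$ in $L^2(k\mu(dk);\mathbb C)$.

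The following is a version of a known characterization (Wang, Liu and Wei, 2025, Theorem 4.1). We include a proof that covers both classes of penalties.

**Lemma 2.2.** *An admissible control is an ONEC if and only if*

$$\Gamma_t[S']=\vartheta_t\quad dt\otimes d\mathbb P\text{-a.e.},\qquad [S'']_t\ge0\quad\text{for all }t\text{, a.s.}\tag{2.3}$$

**Proof.** Put $d_s=D_se^{\int_s^TA_v dv}$ and $\Delta=\int_t^{t+\varepsilon}d_s\,dW_s$. The spike adds $\zeta\int_t^{t+\varepsilon}d_s\vartheta_s\,ds$ to $\kappa\mathbb E_t[X_T]$, and it adds $\zeta\Delta$ to $\xi-M_t$. Expand $S$ to second order in $\zeta\Delta$. The remainder has conditional expectation $O(\varepsilon^{3/2})$.

For the first-order term, we have for a.e. $t$ that

$$\mathbb E_t[S'(\xi-M_t)\Delta]=\Big\langle\mathbb E_t\int_t^{t+\varepsilon}d_sg_s\,ds,\ \beta(M_t)\Big\rangle=\varepsilon d_t\Gamma_t[S']+o(\varepsilon).$$

Here we use pathwise Lebesgue differentiation and dominated convergence. The dominating variable is the Hardy–Littlewood maximal function of $|g|$, which belongs to $L^2(dt\otimes d\mathbb P)$.

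For the second-order term, let $G=S''(\xi-M_t)\in L^2$. By Cauchy–Schwarz,

$$\mathbb E_t[(G-\mathbb E_tG)\Delta^2]=\mathbb E_t[(\mathbb E_{t+\varepsilon}G-\mathbb E_tG)\Delta^2]=o(\varepsilon).$$

The gain from the spike, divided by $\varepsilon$, therefore tends to

$$\zeta d_t(\vartheta_t-\Gamma_t[S'])-\tfrac12\zeta^2d_t^2[S'']_t .$$

Constant $\zeta$ are admissible and $[S'']$ is continuous, so the assertion follows. $\Box$

Since $[S'']_T=\kappa_2$, no ONEC exists when $\kappa_2<0$.

For a polynomial $P$, put

$$P^y(x)=\mathbb E[P(x+W_y)],\qquad\phi_P(y)=(P^y)''(0),\qquad\Lambda_P(y)=\int_0^y\phi_P(v)^2\,dv .$$

Then $\phi=\phi_S$ is the polynomial (1.2). Write $\Lambda=\Lambda_S$ and define

$$y^*=\inf\{y\ge0:\phi(y)<0\}\in[0,\infty],\qquad L^*=\Lambda(y^*).$$

**Lemma 2.3.** *Let $\kappa_2\ge0$ and $\phi\not\equiv0$. A deterministic ONEC exists if and only if $\kappa^2\theta_0\le L^*$.*

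**Proof.** Let $Z$ be deterministic and $y_t=\int_t^TZ_s^2\,ds$. For any polynomial $P$, we have $\mathbb E_t[P(\xi-m)]=P^{y_t}(M_t-m)$. Hence

$$\Gamma_t[P']=\phi_P(y_t)Z_t,\qquad[P'']_t=\phi_P(y_t).\tag{2.4}$$

So (2.3) forces $y_0\le y^*$ and $\Lambda(y_t)=\kappa^2\theta_t$. Conversely, take $y_t=\Lambda^{-1}(\kappa^2\theta_t)$ and $Z_t=\vartheta_t/\phi(y_t)$, with $Z_t=0$ where the denominator vanishes. A change of variables gives $\int_t^TZ_s^2\,ds=y_t$ and (2.3). $\Box$

This is the control of Wang et al. (2025, Example 5.6 and Theorem 5.9). Their concavity condition reads $\phi(y_t)>0$.

## 3 Mathematical preliminaries: BMO estimates

On an interval $[t_0,t_1]$, let $\mathcal B$ be the Banach space of progressively measurable processes with

$$\|Z\|^2=\sup_t\Big\|\mathbb E_t\int_t^{t_1}Z_s^2\,ds\Big\|_\infty<\infty .$$

We use three standard facts. For the first two, see Kazamaki (1994) and Hu and Tang (2016, Appendix). The third follows from Itô's formula for $Y^2$.

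- **(B1)** $\mathbb E_t(\int_t^{t_1}Z^2ds)^j\le j!\,\|Z\|^{2j}$. Hence $\mathbb E_t\exp\int_t^{t_1}Z^2ds\le(1-\|Z\|^2)^{-1}$ when $\|Z\|<1$.
- **(B2)** If $\|\eta\|\le K$, the stochastic exponential of $-\int\eta\,dW$ defines a probability $\mathbb Q\sim\mathbb P$. The norms $\|\cdot\|$ under $\mathbb P$ and $\mathbb Q$ are equivalent, with constants depending only on $K$.
- **(B3)** If $Y$ is bounded, $dY=\chi\,dW+b\,dt$ and $\mathbb E_t\int_t^{t_1}|b|\,ds\le K$ for all $t$, then $\|\chi\|^2\le\|Y\|_\infty^2+2K\|Y\|_\infty$.

Let $\xi=\int_{t_0}^{t_1}Z\,dW$. We now allow the polynomial $f$ to have bounded $\mathcal F_{t_1}$-measurable coefficients. Expanding $f(\xi-M_t)$ in powers of $M_t$ and applying Itô's formula gives

$$d[f]=\big(\Gamma[f]-[f']Z\big)\,dW+\big(\tfrac12[f'']Z^2-\Gamma[f']Z\big)\,dt,\tag{3.1}$$

provided that $\xi$ has a finite moment of order $\deg f$.

**Lemma 3.1.** *For a bounded random variable $c$ and $Z\in\mathcal B$,*

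$$\big\|[cx^j]\big\|_\infty+\big\|\Gamma[cx^j]\big\|\le K_j\|c\|_\infty\|Z\|^j,$$

*where $K_j$ depends only on $j$. Both processes are linear in $c$ and are restrictions to the diagonal of bounded $j$-linear maps of $Z$. In particular, they depend smoothly on $(c,Z)$.*

**Proof.** Normalize $\|c\|_\infty=\|Z\|=1$. The bound on $[cx^j]$ follows from (B1) and the Burkholder–Davis–Gundy inequality. The bound on $\Gamma[cx^j]$ follows by induction on $j$ from (3.1), Cauchy–Schwarz and (B3).

Replacing $(\xi-m)^j$ by $\prod_{i=1}^j(\xi^i-m_i)$ in the definitions produces symmetric $j$-linear maps. They are bounded by polarization. $\Box$

**Lemma 3.2.** *Let $\tau\ge t$ be a stopping time, and let $Y$ be bounded with $dY=\chi\,dW+b\,ds$ on $[t,\tau]$. Suppose that*

$$b\ge-\tfrac\lambda2\chi^2-\psi-\beta^2/\lambda,$$

*where $\lambda>0$, $\psi$ is bounded and deterministic, and $\|\beta\|^2\le\frac12$. Then*

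$$Y_t\le\operatorname{ess\,sup}\Big(Y_\tau+\int_t^\tau\psi\,ds\Big)+\frac{2\|\beta\|^2}{\lambda}.$$

**Proof.** The process $\exp\big(\lambda Y+\int_t^\cdot(\lambda\psi+\beta^2)\,ds\big)$ is a local submartingale. By (B1), it is dominated by an integrable variable. Take conditional expectations, and use (B1) together with $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$. $\Box$

## 4 Sufficient condition for existence: random total variance

In this section $S$ is even and $\kappa_n>0$. Our control proceeds in rounds. In each round, the agent accumulates a little Gaussian risk and then learns whether a certain event has occurred. If it has, she follows the deterministic equilibrium until the end. Otherwise a new round begins.

The rounds have summable durations but non-summable variances, and almost every path uses only finitely many of them. The resulting total variance is nearly a shifted exponential variable, over which the average of $\phi$ stays positive.

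### 4.1 Gaussian blocks and splitting blocks

Let $P$ be a polynomial of degree at most $n$, and let $L\ge0$. A *$(P,L)$-solution* is a centered functional $\xi$ of a Brownian motion on $[0,L]$, with all moments finite, such that $\Gamma[P']=1$ a.e. and $[P'']\ge0$. If such a solution exists and $Q(x)=\mathbb E[P(x+\xi)]$, we write $P\xrightarrow{L}Q$. Note that $P$ and $Q$ have the same leading term.

**Lemma 4.1.**

1. *An $(S,\kappa^2\theta_0)$-solution yields an ONEC whose terminal state has all moments finite.*
2. *If $P\xrightarrow{L}Q$ and $Q\xrightarrow{L'}R$, then $P\xrightarrow{L+L'}R$.*
3. *If $\phi_P\not\equiv0$ and $\phi_P\ge0$ on $[0,v]$, then $P\xrightarrow{\Lambda_P(v)}P^v$, with a deterministic integrand.*

**Proof.** (1) Let $c(t)=\int_0^t\vartheta_s^2\,ds$, and define a Brownian motion $\widetilde W$ by $\widetilde W_{c(t)}=\int_0^t\vartheta_s\,dW_s$. Its increments after $c(t)$ are independent of $\mathcal F_t$. Realize the solution as a functional of $\widetilde W$. On returning to $W$, conditional expectations are read at time $c(t)$, and volatilities are multiplied by $\vartheta_t$. This gives (2.3).

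(2) Run the $(Q,L')$-solution first and an independent $(P,L)$-solution afterwards, and add them. At time $L'$, the conditional expectation of $P(\xi-m)$ is $Q(M_{L'}-m)$. The required conditions therefore hold on both intervals.

(3) This is the construction in Lemma 2.3 with $\vartheta=1$. $\Box$

We call the solution in (3) a *Gaussian block*. The next lemma reveals an event in a short time without violating the equilibrium condition.

**Lemma 4.2.** *Let $E\in\mathcal F_1$ have probability $q$. Let $\bar P,\bar Q$ be even polynomials with $\bar P''(0)>0$ and $\bar Q''(0)>0$. For $(P,Q,\sigma)$ near $(\bar P,\bar Q,0)$, put $\Pi=1_EP+1_{E^c}Q$. There is $Z\in\mathcal B$ on $[0,1]$, continuous in $(P,Q,\sigma)$ and zero at $(\bar P,\bar Q,0)$, such that*

$$\Gamma[\Pi']=\sigma,\qquad[\Pi'']>0 .$$

*The polynomial $\Sigma(P,Q,\sigma)=\mathbb E[\Pi(\cdot+\xi)]$ depends continuously on its arguments, and $\Sigma(\bar P,\bar Q,0)=q\bar P+(1-q)\bar Q$.*

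*If $E=\{W_1>0\}$, $\bar P=\bar Q$ and $Q(x)=P(-x)$, then $\Sigma(P,Q,\sigma)$ is even.*

**Proof.** By Lemma 3.1, $\Gamma[\Pi']-\sigma$ is a smooth $\mathcal B$-valued function of $(Z,P,Q,\sigma)$. It vanishes at $(0,\bar P,\bar Q,0)$, because $\Pi'(0)=0$ there. Its derivative in $Z$ at that point is

$$\mathcal LZ=\Gamma[cx],\qquad c=1_E\bar P''(0)+1_{E^c}\bar Q''(0).$$

We show that $\mathcal L$ is bijective. Let $h_t=\mathbb E_t[c]$ and $dh=\eta\,dW$. Then $h$ and $1/h$ are bounded, and $\eta\in\mathcal B$. By (3.1),

$$d[cx]=(\mathcal LZ-hZ)\,dW-\eta Z\,dt,\qquad[cx]_1=0 .$$

Hence $\mathcal LZ=\gamma$ if and only if $\chi=\gamma-hZ$, together with some bounded $Y$, solves

$$dY=\chi\Big(dW+\frac\eta h\,dt\Big)-\frac{\eta\gamma}h\,dt,\qquad Y_1=0.\tag{4.1}$$

For the "if" part, note that (4.1) gives $Y_t=\mathbb E_t\int_t^1\eta Z\,ds=[cx]_t$.

Apply (B2) to $\eta/h$. The only possible bounded solution of (4.1) is $Y_t=\mathbb E^{\mathbb Q}_t\int_t^1(\eta\gamma/h)\,ds$, and this process is bounded by Cauchy–Schwarz. Martingale representation under $\mathbb Q$ gives a unique $\chi$, which lies in $\mathcal B$ by (B3) and (B2). Thus $\mathcal L$ is an isomorphism.

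The implicit function theorem now gives $Z$, unique in a small ball around $0$. The positivity of $[\Pi'']$ and the continuity of $\Sigma$ follow from Lemma 3.1.

For the last assertion, let $\mathcal R$ be the reflection $W\mapsto-W$. Replace $Z$ by $Z\circ\mathcal R$, and $\Pi(x)$ by $\Pi(-x)\circ\mathcal R$. This has the effect

$$\xi\mapsto-\xi\circ\mathcal R,\qquad\Gamma[\Pi']\mapsto\Gamma[\Pi']\circ\mathcal R,\qquad[\Pi'']\mapsto[\Pi'']\circ\mathcal R.\tag{4.2}$$

Under the stated assumptions, the replacement leaves $\Pi$ unchanged. Local uniqueness gives $Z\circ\mathcal R=Z$. Therefore $\Pi(-x+\xi)\circ\mathcal R=\Pi(x+\xi)$, and $\Sigma$ is even. $\Box$

For $\sigma>0$, Brownian scaling turns this construction into one on an interval of length $\sigma^2$, with $\Gamma[\Pi']=1$. We call it a *splitting block*.

### 4.2 The law of the total variance

We first solve an idealized problem in which splitting takes no time. Let $N(\phi)$ be the number of roots of $\phi$ in $(0,\infty)$. Roots are always counted with multiplicity.

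**Lemma 4.3.** *Suppose that $0<y^*<\infty$. There are numbers $0=b_0<b_1<\cdots$ and $y^*>y_0>y_1>\cdots>0$, and a random integer $\nu\ge1$, with the following properties. Here*

$$a_k=b_k-y_k,\qquad H_k(a)=\mathbb E[\phi(b_\nu-a)\mid\nu\ge k].$$

*(a) For all $k\ge1$, $\mathbb P(\nu=k)>0$ and $\phi(y_k)>0$. For every $j$, $\sup_{k\ge0}\mathbb E[(b_\nu-b_k)^j\mid\nu>k]<\infty$.*

*(b) For all $k\ge1$, $H_k>0$ on $[a_{k-1},a_k]$, and*

$$\int_{a_{k-1}}^{a_k}H_k(a)^2\,da=\Lambda(y_{k-1})-\Lambda(y_k).$$

*(c) The polynomial $y\mapsto\mathbb E[\phi(b_\nu+y_0+y)]$ has at most $N(\phi)-2$ roots in $[0,\infty)$.*

**Proof.** *Step 1: the exponential rate.* The root $y^*$ has odd multiplicity $p$, and $\phi^{(p)}(y^*)<0$. For $r>0$, put

$$\Phi_r(y)=\int_0^\infty re^{-rv}\phi(y+v)\,dv=\sum_{j\ge0}r^{-j}\phi^{(j)}(y),$$

so that

$$\big(e^{-ry}\Phi_r(y)\big)'=-re^{-ry}\phi(y).\tag{4.3}$$

The number $\Phi_r(y^*)$ is negative for large $r$. It is positive for small $r$, because $\kappa_n>0$. Fix a point $\rho>0$ at which it changes sign.

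The function $e^{-\rho y}\Phi_\rho(y)$ vanishes at $y^*$ and at infinity. By (4.3) and Rolle's theorem, $\phi$ has at least one more root in $(y^*,\infty)$ than $\Phi_\rho$. Since also $\phi(y^*)=0$,

$$\Phi_\rho\text{ has at most }N(\phi)-2\text{ roots in }(y^*,\infty).\tag{4.4}$$

Fix $R>\rho$ and $\ell\in(0,y^*)$ such that $\Phi_R<0$ on $[y^*-\ell,y^*+\ell]$ and $\phi\le0$ on $[y^*,y^*+\ell]$.

Below, $\delta>0$ is small, and constants do not depend on $\delta$ or $k$. Put $\underline y=y^*-\delta$. By the intermediate value theorem, there is $r=r(\delta)\to\rho$ with $\Phi_r(\underline y)=0$. Integrating (4.3) from $\underline y$ gives

$$|\Phi_r(y)|\le K\delta^p(y-\underline y)\ \text{ on }[\underline y,y^*],\qquad\Phi_r\ge-K\delta^{p+1}\ \text{ on }[\underline y,y^*+\ell].\tag{4.5}$$

*Step 2: the law.* Let $\epsilon(b)=\delta^{p+3/4}e^{-(R-r)b}$, and let $\mathcal A>0$ be a random variable with

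$$\mathbb P(\mathcal A>b)=e^{-rb}\,\frac{1-\epsilon(b)}{1-\epsilon(0)} .$$

Given $\mathcal A>b$, the excess $\mathcal A-b$ has the positive density

$$\frac{re^{-rv}-\epsilon(b)Re^{-Rv}}{1-\epsilon(b)},\qquad v>0,$$

whose moments are bounded uniformly in $b$ and $\delta$.

Define $b_k=b_{k-1}+\delta\epsilon(b_{k-1})$. The steps decrease, and $b_k\to\infty$. Let $\nu=\min\{k:b_k\ge\mathcal A\}$.

Take $b\in[b_{k-1},b_k]$. On $\{\nu\ge k\}=\{\mathcal A>b_{k-1}\}$, the variables $b_\nu-b$ and $\mathcal A-b_{k-1}$ differ by at most $\delta\epsilon(b_{k-1})$. Hence, for $|y-y^*|\le\ell$,

$$H_k(b-y)=\frac{\Phi_r(y)-\epsilon(b_{k-1})\Phi_R(y)}{1-\epsilon(b_{k-1})}+O\big(\delta\epsilon(b_{k-1})\big).\tag{4.6}$$

Consider the region

$$0\le y-\underline y\le\delta^{1/2-p}\epsilon(b).\tag{4.7}$$

There $y-\underline y\le\delta^{5/4}$, and $|\Phi_r(y)|\le K\delta^{1/2}\epsilon(b)$ by (4.5). Also $\epsilon(b)\le\epsilon(b_{k-1})\le2\epsilon(b)$. Thus, in the region (4.7),

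$$K^{-1}\epsilon(b)\le H_k(b-y)\le K\epsilon(b),\qquad\phi(y)\ge K^{-1}\delta^p.\tag{4.8}$$

*Step 3: matching the durations.* For $b\in[b_{k-1},b_k)$, put

$$G(b,y)=\frac{H_k(b-y)^2}{\phi(y)^2-H_k(b-y)^2}.$$

By (4.8), we have $0<G(b,y)\le K\delta^{3/4-p}\epsilon(b)$ in the region (4.7).

Consider the closed convex set of continuous functions $y(\cdot)$ on $[0,\infty)$ whose graphs lie in (4.7). For small $\delta$, the map

$$y(\cdot)\longmapsto\underline y+\int_\cdot^\infty G(v,y(v))\,dv$$

sends this set into itself. It is continuous in the uniform norm, by dominated convergence. Its image is relatively compact, being uniformly Lipschitz and uniformly convergent at infinity. Schauder's theorem gives a fixed point $y(\cdot)$, which is strictly decreasing.

Set $y_k=y(b_k)$ and $a(b)=b-y(b)$. Then $a'=1+G$. Almost everywhere on $[b_{k-1},b_k]$,

$$H_k(a(b))^2\,a'(b)=\phi(y(b))^2\,G(b,y(b))=-\frac d{db}\Lambda(y(b)).$$

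Together with Step 2, this proves (a) and (b).

*Step 4: counting roots.* Use (4.5) and (4.6) with $k=1$ and $b=0$. For $y\in[\underline y,y^*+\ell]$,

$$\mathbb E[\phi(b_\nu+y)]\ge K^{-1}\delta^{p+3/4}-K\delta^{p+1}>0 .$$

As $\delta\to0$, the polynomial on the left converges to $\Phi_\rho$ and keeps the same leading term. By (4.4) and the continuity of complex roots, it has at most $N(\phi)-2$ roots in $[y^*+\ell,\infty)$ for small $\delta$. Since $y_0\ge\underline y$, (c) follows. $\Box$

### 4.3 Open-loop Nash equilibrium control

**Lemma 4.4.** *Suppose that $0<y^*<\infty$. There are $L<L^*$ and an even polynomial $Q$ such that*

$$S\xrightarrow{L}Q,\qquad Q''(0)>0,\qquad N(\phi_Q)\le N(\phi)-2 .$$

**Proof.** *Step 1: giving each split a positive duration.* With the data of Lemma 4.3, put

$$\bar P_k=\mathbb E[S^{b_\nu-a_k}\mid\nu>k],\qquad\bar L_k=\Lambda(y_k)\qquad(k\ge0),$$

$$q_k=\mathbb P(\nu=k\mid\nu\ge k),\qquad v_k=a_k-a_{k-1}\qquad(k\ge1).$$

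The polynomials $\bar P_k$ are even and have uniformly bounded coefficients. Moreover, $\bar P_k''(0)=H_{k+1}(a_k)>0$, and $(S^{y_k})''(0)=\phi(y_k)>0$ for $k\ge1$.

Let $\Sigma_k$ be the map of Lemma 4.2 for the pair $(S^{y_k},\bar P_k)$ and an event of probability $q_k$. For $(P,L,\sigma)$ near $(\bar P_k,\bar L_k,0)$, define

$$\widetilde P=\Sigma_k\big(S^{\Lambda^{-1}(L)},P,\sigma\big),\qquad\mathcal T_k^\sigma(P,L)=\big(\widetilde P^{\,v_k},\ L+\sigma^2+\Lambda_{\widetilde P}(v_k)\big).$$

This map is continuous in $(P,L,\sigma)$. At the base point, $\widetilde P=\mathbb E[S^{b_\nu-a_k}\mid\nu\ge k]$, so $\phi_{\widetilde P}(y)=H_k(a_k-y)>0$ on $[0,v_k]$. Lemma 4.3(b) gives

$$\mathcal T_k^0(\bar P_k,\bar L_k)=(\bar P_{k-1},\bar L_{k-1}).$$

Start from any small closed ball $O_0$ around $(\bar P_0,\bar L_0)$. By continuity, we can choose successively numbers $\sigma_k>0$ and closed balls $O_k$ around $(\bar P_k,\bar L_k)$, of radius at most one, such that $\mathcal T_k^{\sigma_k}(O_k)\subset O_{k-1}$. We can also arrange that, for $(P,L)\in O_k$ and $\sigma=\sigma_k$:

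- $0<L<L^*$;
- $\phi_{\widetilde P}>0$ on $[0,v_k]$;
- the integrand of the splitting block has norm at most $2^{-k}$.

An inverse limit of nonempty compact sets is nonempty. Hence there are $(P_k,L_k)\in O_k$ with

$$(P_{k-1},L_{k-1})=\mathcal T_k^{\sigma_k}(P_k,L_k)\qquad\text{for all }k\ge1 .$$

*Step 2: assembling the rounds.* Put $t_k=L_0-L_k$. On $[t_{k-1},t_k]$, run first the Gaussian block of variance $v_k$ for the corresponding $\widetilde P$, and then the splitting block. Their lengths add up to $t_k-t_{k-1}$.

Let $U_k$ be the sum of the two increments, and let $E_k$ be the event revealed. The pairs $(U_k,E_k)$ are independent. By the definition of $\mathcal T_k^{\sigma_k}$,

$$P_{k-1}(x)=\mathbb E[\Pi_k(x+U_k)],\qquad\Pi_k=1_{E_k}S^{\Lambda^{-1}(L_k)}+1_{E_k^c}P_k.\tag{4.9}$$

The first $k$ for which $E_k$ occurs has the law of $\nu$, and we denote it by $\nu$ again. Let $G_k$ be the Gaussian $(S,L_k)$-solution on $[t_k,L_0]$, and define

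$$\xi=U_1+\cdots+U_\nu+G_\nu .$$

This is a stochastic integral. Its Gaussian blocks have total quadratic variation at most $b_\nu+2y^*$. Its splitting blocks have $L^j$-norms at most $K_j2^{-k}$. Hence $\xi$ is centered and has all moments finite, and $M_{t_k}=U_1+\cdots+U_k$ on $\{\nu\ge k\}$.

By (4.9), for each $x$ the sequence

$$1_{\{\nu>k\}}\Big(P_k(x+M_{t_k})-\mathbb E_{t_k}[S(x+\xi)]\Big),\qquad k\ge0,$$

is a martingale. It is bounded in $L^2$ and $\mathbb P(\nu>k)\to0$, so it tends to zero in $L^1$. It therefore vanishes identically. Consequently $\mathbb E[S(x+\xi)]=P_0(x)$, and

$$\mathbb E_{t_k}[S(x+\xi)]=\Pi_k(x+M_{t_k})\quad\text{on }\{\nu\ge k\}.$$

It follows that on $[t_{k-1},t_k]\times\{\nu\ge k\}$, the processes $\Gamma[S']$ and $[S'']$ are those of the two blocks of round $k$. On $[t_k,L_0]\times\{\nu=k\}$, they are those of $G_k$. Since $\nu<\infty$ a.s., we conclude that $S\xrightarrow{L_0}P_0$.

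*Step 3: restoring evenness.* As $S$ is even, (4.2) shows that $-\xi\circ\mathcal R$ is also an $(S,L_0)$-solution. It gives $S\xrightarrow{L_0}P_0(-\,\cdot)$.

Begin with the symmetric splitting block of Lemma 4.2, based at $(\bar P_0,\bar P_0)$, with a small $\sigma>0$. Follow it by the first solution on $E$ and by the second on $E^c$. This gives $S\xrightarrow{L_0+\sigma^2}Q$ with $Q$ even.

By taking $O_0$ and $\sigma$ small, we make $(Q,L_0+\sigma^2)$ arbitrarily close to $(\bar P_0,\bar L_0)$. Now $\bar L_0<L^*$ and $\bar P_0''(0)>0$, and $\phi_{\bar P_0}$ is the polynomial in Lemma 4.3(c). The assertions follow from the continuity of roots. $\Box$

**Theorem 4.5.** *Suppose that all odd-order weights in (1.1) vanish, that $\kappa_n>0$, and that the first nonzero number among $\kappa_2,\kappa_4,\ldots,\kappa_n$ is positive. Then an ONEC exists for every $T$, every $\kappa\ge0$ and all dynamics as in Section 2. Its terminal state has finite moments of all orders.*

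**Proof.** By Lemma 4.1(1), it suffices to find an $(S,L)$-solution for every $L\ge0$. We use induction on $N(\phi)$. The hypotheses give $y^*>0$.

If $L\le L^*$, a Gaussian block is a solution. This covers every $L$ when $y^*=\infty$, and in particular when $N(\phi)=0$.

If $L>L^*$, Lemma 4.4 gives $S\xrightarrow{L'}Q$ with $L'<L$. The polynomial $Q-Q(0)$ satisfies the hypotheses of the theorem, and $N(\phi_Q)<N(\phi)$. Hence there is a $(Q,L-L')$-solution, and Lemma 4.1(2) completes the proof. $\Box$

**Example 4.6.** Let

$$S(x)=\tfrac32x^2-\tfrac13x^4+\tfrac1{90}x^6 .$$

Then $\phi(y)=(1-y)(3-y)$, $y^*=1$ and $L^*=38/15$. A deterministic ONEC exists exactly when $\kappa^2\theta_0\le38/15$, whereas an ONEC exists for every value of $\kappa^2\theta_0$. Here $\rho=1$ and $\Phi_1(y)=(y-1)^2$. Thus an additional exponential variance of mean one is just enough to average out the negative values of $\phi$.

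## 5 Necessary conditions for existence: a priori estimates

Odd-order weights are allowed in this section. Write

$$V_t=[x^2]_t=\mathbb E_t\int_t^TZ_s^2\,ds,$$

so that $\|Z\|^2=\|V\|_\infty$.

### 5.1 The first and the last weights

**Lemma 5.1.** *Let $n\ge4$ be even. Every ONEC has $Z\in\mathcal B$. If $\kappa_n<0$, then $\|Z\|$ is bounded by a constant that depends only on the weights $\kappa_j$ with $j\ne3$.*

**Proof.** If $\kappa_n<0$, then $S''(x)+\kappa_3x\le K-x^2/K$. Hence $0\le[S'']\le K-V/K$.

If $\kappa_n>0$, then $S(x)\ge x^2-K$. By (3.1) and (2.3), the drift of $[S]$ is at least $-\vartheta Z$. We have $[S]_T=0$. Moreover, $\sup_t|[S]_t|$ is integrable by Doob's inequality, since $2n-2>n$. Therefore

$$V_t-K\le[S]_t\le\mathbb E_t\int_t^T\vartheta_sZ_s\,ds\le\sqrt{\kappa^2\theta_0V_t},$$

so $V$ is bounded. $\Box$

**Theorem 5.2.** *Let $n\ge4$ be even and $\kappa_n<0$. There is $\bar L<\infty$, depending only on $\kappa_2,\ldots,\kappa_n$, such that no ONEC exists when $\kappa^2\theta_0>\bar L$.*

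*Consequently, if the odd-order weights vanish and $\kappa_2\kappa_n\ne0$, an ONEC exists on every effective horizon if and only if $\kappa_2>0$ and $\kappa_n>0$.*

**Proof.** For an ONEC, $\kappa^2\theta_0=\|\Gamma[S']\|^2$. This is bounded by Lemmas 5.1 and 3.1. The second assertion follows from the first, Theorem 4.5, and the necessity of $\kappa_2\ge0$. $\Box$

### 5.2 Bounded controls

**Theorem 5.3.** *Let $\kappa_2>0$, and suppose that $\vartheta$ has no zero. Every essentially bounded ONEC is deterministic and satisfies $\phi(y_t)>0$ for all $t$.*

**Proof.** Let $t_1$ be the smallest time such that the control is deterministic a.e. on $[t_1,T]$. On that interval, $\phi(y_t)Z_t=\vartheta_t$ a.e., $Z$ is bounded and $\phi(y_t)\ge0$. Together with $\phi(0)>0$, this gives $\phi(y_t)>0$ on $[t_1,T]$.

Suppose that $t_1>0$. Put $P=S^{y_{t_1}}$ and work on $[t_1-\varepsilon,t_1]$. There $\|Z\|=O(\sqrt\varepsilon)$ by (2.2). The deterministic integrand $Z^0$ of Lemma 2.3 extends to this interval and obeys the same bound. Both solve

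$$P''(0)Z+\sum_{j\ge2}\frac{P^{(j+1)}(0)}{j!}\,\Gamma[x^j]=\vartheta .$$

By Lemma 3.1, the sum has Lipschitz constant $O(\sqrt\varepsilon)$ on a ball containing $Z$ and $Z^0$. Since $P''(0)>0$, we obtain $Z=Z^0$ for small $\varepsilon$. This contradicts the choice of $t_1$. $\Box$

Under these assumptions, the concavity condition of Wang et al. (2025) is therefore exactly the condition for a bounded ONEC to exist.

### 5.3 A strong preference on the third moment

**Theorem 5.4.** *Let $n\ge4$ be even and $\kappa_n\neq0$. Fix the dynamics, $\kappa$, and all $\kappa_j$ with $j\ne3$. If $\kappa^2\theta_0>L^*$, then no ONEC exists when $|\kappa_3|$ is sufficiently large.*

*Consequently, for $\kappa_2\ge0$, an ONEC exists for every real $\kappa_3$ if and only if $\kappa^2\theta_0\le L^*$.*

**Proof.** The second assertion follows from the first and Lemma 2.3.

Write $S=S_0+sx^3/6$ with $s=-\kappa_3$. Suppose that ONECs exist along a sequence with $|s|\to\infty$. All limits below are taken along this sequence or a subsequence. Put

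$$Y=[S'],\quad h=[S''],\quad h'=[S'''],\quad\chi=\vartheta-hZ,\quad\eta=\Gamma[S'']-h'Z .$$

By (3.1), $\eta$ is the volatility of $h$, and

$$dY=\chi\,dW-\big(\tfrac12h'Z^2+\eta Z\big)\,dt,\qquad Y_T=0.\tag{5.1}$$

The dependence on $s$ is explicit:

$$Y=\tfrac s2V+[S_0'],\quad h=[S_0''],\quad h'=s+[S_0'''],\quad\eta=\Gamma[S_0'']-[S_0''']Z.\tag{5.2}$$

*Step 1: $\|Z\|$ stays bounded.* By Lemma 5.1, $\|Z\|$ is finite, and we may assume that $\kappa_n>0$. Suppose that $z:=\|Z\|\to\infty$. Replace $\xi$, $S(x)$ and $\vartheta$ by $\xi/z$, $z^{-n}S(zx)$ and $z^{1-n}\vartheta$. This preserves (2.3), and we keep the same notation during this step. Now

$$\|Z\|=1,\qquad S_0\to\kappa_nx^n/n!,\qquad0<\iota:=\|\vartheta\|\to0,$$

while the rescaled $s$ may be any real number. Put $w=1+|s|$. By (5.2), Lemma 3.1, and the Cauchy–Schwarz and Jensen inequalities,

$$|Y|\le Kw\sqrt V,\qquad|h'|\le Kw,\qquad\|\eta\|\le K,\qquad h\ge K^{-1}V^{n/2-1}-o(1).$$

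Fix $\epsilon\in(0,1)$ and $t$, and let $\tau=\inf\{v\ge t:V_v\le\epsilon\}$. Eventually $h\ge1/K_\epsilon$ on $[t,\tau)$. There $Z=(\vartheta-\chi)/h$, and (5.1) becomes

$$dY=\chi\Big(dW+\frac\eta h\,dv\Big)-\Big(\frac12h'Z^2+\frac{\eta\vartheta}h\Big)dv .$$

By Young's inequality,

$$\Big|\frac12h'Z^2+\frac{\eta\vartheta}h\Big|\le K_\epsilon w\Big(\chi^2+\frac{\vartheta^2}\iota\Big)+\frac\iota w\,\eta^2 .$$

Change measure by (B2), with kernel $1_{[t,\tau)}\eta/h$. Under the new measure, apply Lemma 3.2 to $Y$ and to $-Y$, with

$$\lambda=2K_\epsilon w,\qquad\psi=K_\epsilon w\vartheta^2/\iota,\qquad\beta^2=2K_\epsilon\iota\eta^2 .$$

We obtain $|Y_t|\le w(K\sqrt\epsilon+K_\epsilon'\iota)$, uniformly in $t$. As $\epsilon$ is arbitrary, $\|Y\|_\infty/w\to0$.

If $w$ is unbounded, (5.2) gives $\|V\|_\infty\to0$ along a subsequence. This contradicts $\|Z\|=1$.

If $w$ is bounded, then $\|Y\|_\infty\to0$. By (B3), $\|\chi\|\to0$, and hence $\|hZ\|\to0$. Taking $\epsilon=\frac12$ in the definition of $\tau$ gives

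$$V_t=\mathbb E_t\Big[V_\tau+\int_t^\tau Z^2\,dv\Big]\le\tfrac12+K\|hZ\|^2=\tfrac12+o(1).$$

This again contradicts $\|Z\|=1$.

*Step 2: the variance cannot cross a negative value of $\phi$.* Return to the original variables, so that $\|Z\|\le K$ and $|s|\to\infty$. Let $\gamma=\Gamma[x^2]$. Then

$$dV=\gamma\,dW-Z^2\,dt,\qquad\vartheta=\tfrac s2\gamma+\Gamma[S_0'].$$

By Lemma 3.1, $\|\gamma\|\to0$.

The polynomial $f(x,y)=(S_0'')^y(x)$ satisfies $f_y=\frac12f_{xx}$. Itô's formula for $f(M_v-M_t,V_v)$ on $[t,T]$ gives

$$h_t-\phi(V_t)=\mathbb E_t\int_t^T\big(f_{xy}Z\gamma+\tfrac12f_{yy}\gamma^2\big)\,dv .$$

By (B1) and the Hölder and Burkholder–Davis–Gundy inequalities, the right-hand side is $O(\|\gamma\|)$. Hence

$$\|h-\phi(V)\|_\infty\to0.\tag{5.3}$$

The process $h-\phi(V)$ has volatility $\eta-\phi'(V)\gamma$. By (3.1) and Lemma 3.1, its drift satisfies the hypothesis of (B3) uniformly. Therefore $\|\eta\|\to0$.

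Choose $\bar y>y^*$ with $\phi(\bar y)<0$ and $\Lambda(\bar y)<\kappa^2\theta_0$. Since $h\ge0$, (5.3) eventually prevents $V$ from taking the value $\bar y$. As $V$ is continuous and $V_T=0$, we obtain $V<\bar y$ on $[0,T]$.

*Step 3: a lower bound for the variance.* Put $\widetilde V=2Y/s$. By (5.2), $\|\widetilde V-V\|_\infty\to0$. Fix $\epsilon\in(0,1)$. By (5.1) and (5.2), eventually

$$d\widetilde V=\frac2s\chi\,dW-b\,dt,\qquad b\ge(1-\epsilon)Z^2-K_\epsilon\eta^2/s^2 .$$

Let $\Lambda_\epsilon(y)=\Lambda(y)+\epsilon y$. By (5.3), eventually $\Lambda_\epsilon'(\widetilde V)\ge\max(h^2,\epsilon)$. Moreover,

$$h^2Z^2=(\vartheta-\chi)^2\ge(1-\epsilon)\vartheta^2-\chi^2/\epsilon .$$

The bounded process $-\Lambda_\epsilon(\widetilde V)$ vanishes at $T$. Its volatility $\tilde\chi$ satisfies $|\chi|\le|s\tilde\chi|/(2\epsilon)$. By Itô's formula, its drift is therefore at least

$$(1-\epsilon)^2\vartheta^2-K_\epsilon s^2\tilde\chi^2-K_\epsilon\eta^2/s^2 .$$

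Apply Lemma 3.2 on $[0,T]$, with $\lambda=2K_\epsilon s^2$, $\psi=-(1-\epsilon)^2\vartheta^2$ and $\beta^2=2K_\epsilon^2\eta^2$. This is permitted because $\|\eta\|\to0$. We obtain

$$(1-\epsilon)^2\kappa^2\theta_0\le\Lambda_\epsilon(\widetilde V_0)+o(1)\le\Lambda_\epsilon(\bar y)+o(1).$$

Passing to the limit and then letting $\epsilon\downarrow0$ contradicts the choice of $\bar y$. $\Box$

**Remark 5.5.** In Example 4.6, fix $\kappa^2\theta_0>38/15$ and add a third-moment term to the objective. An ONEC exists for $\kappa_3=0$, and none exists for large $|\kappa_3|$. Thus a weight that does not enter the deterministic equilibrium can decide whether the game has a solution.

## 6 Limiting case: cosine penalty functions

Wang et al. (2025, Sections 5.3.3 and 5.3.4) also treated the penalties $(1-\cos cx)/c$ and $1-\mathbb E[\cos(Hx)]$. Both have the form (2.1). The first corresponds to $\mu=\delta_c/c$, and the second to the law of $|H|$ restricted to $(0,\infty)$.

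**Theorem 6.1.** *For the penalty (2.1), the existence of an ONEC implies that*

$$\kappa^2\theta_0\le\Big(\int k\,\mu(dk)\Big)^2 .$$

*For $S(x)=(1-\cos cx)/c$ with $c>0$, an ONEC exists if and only if $\kappa^2\theta_0<1$.*

**Proof.** Let $m_1=\int k\,\mu(dk)$. In the notation of Section 2, $|\alpha(x)|^2=|\beta(m)|^2=m_1$. By (2.3) and Itô's isometry,

$$\kappa^2\theta_0\le m_1\,\mathbb E\int_0^T|g_t|^2\,dt=m_1\big(m_1-|\mathbb E[\alpha(\xi)]|^2\big)\le m_1^2.\tag{6.1}$$

For the single cosine, $m_1=1$. Existence for $\kappa^2\theta_0<1$ is proved in Wang et al. (2025, Sections 5.3.3 and 5.3.4). It also follows from the computation (2.4), with $\phi(y)=ce^{-c^2y/2}$.

Suppose that an ONEC exists with $\kappa^2\theta_0=1$. Let $\Psi_t=\mathbb E_t[e^{ic\xi}]$, so that $d\Psi=g\,dW$. Equality in (6.1) gives $|g|=|\vartheta|$. Since $|\Psi_T|=1$, the conditional isometry gives

$$|\Psi_t|^2=\int_0^t\vartheta_s^2\,ds=:\ell_t .$$

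This function is deterministic, so $\operatorname{Re}(\overline\Psi g)=0$.

On $\{t:\ell_t>0\}$, let $\omega_t$ be the continuous argument of $\Psi_t$ with $\omega_T=c\xi$. Since $g/\Psi$ is purely imaginary, Itô's formula gives $\omega_T-\omega_t=\int_t^T\operatorname{Im}(g/\Psi)\,dW$. Hence

$$\mathbb E(\omega_T-\omega_t)^2=\log(1/\ell_t).$$

On the other hand, $[S'']_t=c|\Psi_t|\cos(\omega_t-cM_t)\ge0$. By continuity, $|\omega_t-cM_t|\le\pi/2$. Therefore

$$\log(1/\ell_t)\le2c^2\,\mathbb E[\xi^2]+\pi^2/2,$$

which is impossible as $\ell_t\downarrow0$. $\Box$

**Example 6.2.** For $S(x)=1-e^{-x^2/2}$, the variable $H$ is standard normal and $\phi(y)=(1+y)^{-3/2}$. The deterministic ONEC exists for $\kappa^2\theta_0<1/2$. By Theorem 6.1, no ONEC exists for $\kappa^2\theta_0>2/\pi$.

## 7 Concluding remark

For linear combinations of even-order moments with $\kappa_2\kappa_n\neq0$, the signs of the first and the last weights decide whether open-loop equilibria exist on every effective horizon. The concavity condition can thus be removed by admitting random controls. For objectives of even highest order, the deterministic horizon remains sharp if existence is required for every third-moment weight. It is also sharp for the cosine penalty.

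We have not treated closed-loop equilibria. We have also not found the exact maximal horizon when $\kappa_n<0$, for fixed nonzero odd-order weights, or for general mixtures of cosines.
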